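\documentclass[preprint,amsmath,amssymb,aps,pre,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\Ec}{\mathcal E_{\rm cens}}

\begin{document}

\title{Learning curves of linear classifiers on broadcast trees, without replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In hierarchical data a few latent variables affect every coordinate, which violates the usual hypotheses of high-dimensional learning theory. For a linear classifier trained to recover the root of a broadcast tree from its $N$ leaves, Garnier-Brun, Kulka and Lucibello predicted a double descent on two separate scales: a first descent at $N^\omega$ samples, a plateau, and a peak at order $N$ samples. Their derivation uses replicas and assumes that the transverse fluctuations are Gaussian. We give a direct proof that needs neither. The first descent follows from completing a square, for every twice differentiable convex loss decreasing at zero. The rest of the curve follows from adding one sample to the training set, for a class of smooth losses containing the logistic and square losses. The proof also settles the marginal noise level, and shows that the peak is present at every positive ridge.
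\end{abstract}

\maketitle

\section{Introduction}

Many learning curves first computed with replicas have since been proved, by Gaussian comparison inequalities~\cite{TAH}, by leave-one-out expansions~\cite{EK}, or by reduction to Gaussian inputs~\cite{MS,LS}. Hierarchical data are a difficult case for these methods, since their covariance is unbounded and their leading projections are not Gaussian. Garnier-Brun, Kulka and Lucibello~\cite{GKL} recently studied a minimal example, the classification of the root of a broadcast tree. Their main result is the learning curve at large depth. They obtain it from a replica-symmetric computation for a \emph{hybrid} model, in which the sum of the leaves, or census, keeps its true law and all other directions are replaced by independent Gaussians. The first descent comes from an expansion of the saddle point at small sample ratio, and the peak from its numerical solution. They point out that the Gaussian replacement is unproved.

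Similar hybrid descriptions appear in Refs.~\cite{ML,YLTL}. The closest theorem we know is that of Zhang, Louart, Tiomoko and Liao~\cite{ZLTL}, proved by a Hamilton--Jacobi interpolation. It requires a bounded second-moment matrix, a dimension-free Poincar\'e inequality and a proportional number of samples. The first two conditions fail on the tree, and the third excludes the first descent. We know of no earlier proof of the predictions of Ref.~\cite{GKL}.

Here we prove them by working directly with the minimizer on the true data. With few samples, replacing the loss by one of its tangent lines shows that the minimizer is close to a multiple of the sum of the samples. The first descent is then the ordinary central limit theorem, and no saddle point is involved. With more samples, we use the cavity method~\cite{Mezard,EK}. The lowest levels of the tree consist of conditionally independent blocks and produce a Gaussian field. The upper levels carry the large eigenvalues and the non-Gaussian statistics, but we never need to compute their contribution: symmetry and convexity force it to vanish, except along the census. Beyond this, we only use textbook inequalities and limit theorems.

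Section~\ref{sec:data} collects the properties of the data. Section~\ref{sec:theory} states the theorem and proves it, first in the proportional regime (Secs.~\ref{sec:prop} and~\ref{sec:finite}) and then below it (Sec.~\ref{sec:sub}), before assembling the double descent (Sec.~\ref{sec:peak}). The proof of the first descent in Sec.~\ref{sec:sub} does not use Sec.~\ref{sec:prop}. Section~\ref{sec:disc} discusses the scope of the result.

\section{Broadcast data}
\label{sec:data}

\subsection{The model}

A uniform spin $x_0=\pm1$ sits at the root of a binary tree of depth $\ell$. Each edge independently flips the spin it transmits with probability $\varepsilon$, and $x$ denotes the vector of the $N=2^\ell$ leaves. Set $\theta=1-2\varepsilon>0$ and $r=2\theta^2$. We work throughout in the reconstruction phase $1<r<2$. A linear classifier sees a sample only through the unit vector
\[
 a=x_0\,x/\sqrt N,
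\]
so we may take $x_0=1$.

We write $|\cdot|$ and $|\cdot|_p$ for the Euclidean and $\ell^p$ norms, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p$ norm, and $t_-=\max(-t,0)$. Constants $C$ never depend on the depth or on the number of samples.

\subsection{Statistics of one sample}

\subsubsection{Covariance and independent blocks}

For a vertex $v$ other than the root, let $j(v)$ be its height above the leaves, $\1_v$ the indicator of the leaves below it, and $\beta_v=x_v-\theta x_{{\rm parent}(v)}$. Telescoping along each branch gives
\begin{equation}
 \sqrt N\,a=\theta^\ell\1+\sum_v\theta^{j(v)}\beta_v\1_v .
 \label{eq:mart}
\end{equation}
Revealed from the top down, the $\beta_v$ are martingale differences, bounded by $2$, with the deterministic conditional variance $1-\theta^2$. Let $A_j$ be the orthogonal projector that averages over the leaves of each subtree of height $j$, and let $\mathcal F_K$ be generated by the spins at heights $\ge K$. Then
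\begin{equation}
 \Cov(\sqrt N a\mid\mathcal F_K)=\Sigma_K:=(1-\theta^2)\sum_{j<K}r^jA_j .
 \label{eq:condcov}
\end{equation}
The projectors $\Pi_k=A_{k-1}-A_k$ have rank $2^{-k}N$, and $A_\ell=ee^\top$ with $e=\1/\sqrt N$. Taking $K=\ell$ recovers the spectrum found in Ref.~\cite{GKL},
\begin{equation}
 \Sigma:=\Sigma_\ell=\sum_{k=1}^\ell\mu_k\Pi_k+\mu_\ell\,ee^\top,
 \qquad \mu_k=(1-\theta^2)\sum_{j<k}r^j\asymp r^k .
\end{equation}
Put $\kappa=\theta^{2\ell}=r^\ell/N$, so that $\E a=\sqrt\kappa\,e$. Let $M=\E aa^\top=\kappa ee^\top+\Sigma/N$ and $|u|_M^2=u^\top Mu$. The vector $\E[a\mid\mathcal F_K]$ lies in the range of $A_K$ and has norm $\theta^K$. Hence
\begin{equation}
 \|M\|\le C\kappa,\qquad \E|A_Ka|^2=\theta^{2K}+2^{-K}\mu_K\le C\theta^{2K}.
 \label{eq:small}
\end{equation}

\begin{lemma}
\label{lem:data}
For deterministic vectors $u$ and matrices $X$:

(a) $\|a\cdot u-\E a\cdot u\|_p\le C_p\Var(a\cdot u)^{1/2}$ for every $p$, and $|u|_M\le C\,\E(a\cdot u)_-$.

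(b) $\sup_{\|X\|\le1}\Var(a^\top Xa)\to0$ as $\ell\to\infty$.

(c) For every $K\le\ell$,
\[
 \Big|\E\exp(ia\cdot u)-\exp\Big(-\sum_{k\le K}\frac{\mu_k|\Pi_ku|^2}{2N}\Big)\,\E\exp(ia\cdot A_Ku)\Big|
 \le C_K\frac{|u|_3^3}{N^{3/2}} .
\]
\end{lemma}

\begin{proof}
(a) The first bound is Azuma's inequality applied to Eq.~\eqref{eq:mart}. It gives $\|a\cdot u\|_4\le C\|a\cdot u\|_2$, so $|u|_M\le C\,\E|a\cdot u|$ by H\"older's inequality. Changing the state of both root edges maps $a$ to $-a$ and multiplies probabilities by at most $\varepsilon^{-2}$. Thus $\E|a\cdot u|\le C\,\E(a\cdot u)_-$.

(b) Let $b=a-\E[a\mid\mathcal F_K]$. Given $\mathcal F_K$, its restrictions $b_I$ to the subtrees $I$ of height $K$ are independent and centered, with entries bounded by $2/\sqrt N$. We may take $X$ symmetric. The conditional mean of $b^\top Xb$ is deterministic by Eq.~\eqref{eq:condcov}. Expanding over blocks, its conditional variance is at most
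\[
 2\sum_{I,J}\E[(b_I^\top Xb_J)^2\mid\mathcal F_K]\le C_KN^{-2}\Tr X^2\le C_K/N .
\]
Since $|a^\top Xa-b^\top Xb|\le3\theta^K$, it remains to let $\ell\to\infty$ and then $K\to\infty$.

(c) Given $\mathcal F_K$, replace each $b_I\cdot u$ by a Gaussian of the same variance. By Taylor's formula, its characteristic function changes by at most $C_KN^{-3/2}\sum_{i\in I}|u_i|^3$. Therefore
\[
 \E\exp(ia\cdot u)=\exp\Big(-\frac{u^\top\Sigma_Ku}{2N}\Big)\,\E\exp\big(i\,\E[a\mid\mathcal F_K]\cdot u\big)+O_K(N^{-3/2}|u|_3^3).
\]
Compare this with the same formula for $A_Ku$. The last expectation is unchanged, $|A_Ku|_3\le|u|_3$, and the two quadratic forms differ by $\sum_{k\le K}\mu_k|\Pi_ku|^2$.
\end{proof}

\subsubsection{The census}

The normalized census is $c_\ell=e\cdot a/\sqrt\kappa=(2\theta)^{-\ell}\sum_ix_i$. It is a martingale in $\ell$ with mean one and, by Lemma~\ref{lem:data}(a), bounded moments. It therefore converges to a limit $c$ in every $L^p$~\cite{KS}. The automorphisms of the tree preserve $c_\ell$ and the law of $a$, and act transitively on the leaves, so
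\begin{equation}
 \E[a\mid c_\ell]\ \text{is a multiple of }e .
 \label{eq:sym}
\end{equation}
Let $\zeta$ be a standard Gaussian independent of $c$, with distribution function $\Phi$, and define
\[
 \Psi(t)=\Pp(tc+\zeta<0)=\E\,\Phi(-tc),\qquad \Ec=\Pp(c<0).
\]
The next lemma, proved in Appendix~\ref{app:census}, says that adding Gaussian noise to the census always increases its error.

\begin{lemma}
\label{lem:census}
The law of $c$ has no atoms. The function $\Psi$ is strictly decreasing on $\mathbb R$, with $\Psi(0)=1/2$ and $\Psi(\infty)=\Ec$.
\end{lemma}

\section{The learning curve}
\label{sec:theory}

Given independent copies $a_1,\dots,a_P$ of $a$ and a fixed ridge $\lambda>0$, let $w$ minimize
\begin{equation}
 F(u)=\sum_{\nu=1}^PV(a_\nu\cdot u)+\frac\lambda2|u|^2 .
\end{equation}
The margin of a fresh sample is $h=a\cdot w$, and the test error is $\mathcal E=\Pp(h<0)+\frac12\Pp(h=0)$. The loss $V$ is convex and $C^2$, with $V'(0)<0$. We call it \emph{regular} if moreover, for some $L$,
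\begin{equation}
 V\ge0,\qquad 0<V''\le L,\qquad \log V''\text{ is $L$-Lipschitz}.
 \label{eq:regular}
\end{equation}
The last condition is the self-concordance property used by Bach~\cite{Bach}. The logistic loss $\log(1+\exp(-z))$ and the square loss $(1-z)^2/2$ are regular.

The predictions of Ref.~\cite{GKL} involve two objects. The first is the sample scale
\begin{equation}
 P_\star=\frac{B_\ell}{N\kappa^2},\qquad B_\ell=\sum_{k=1}^\ell2^{-k}\mu_k^2 .
\end{equation}
The terms of $B_\ell$ are of order $(r^2/2)^k$. Hence $P_\star\asymp N^\omega$ with $\omega=1-2\log_2r$ for $r<\sqrt2$, while $P_\star\asymp\log N$ for $r=\sqrt2$ and $P_\star\asymp1$ for $r>\sqrt2$.

The second is a system for $m\in\mathbb R$ and $q,\chi,\hat q,\hat\chi\ge0$, with parameters $\alpha,\Lambda\ge0$. Let $\rho=\sum_{k\ge1}2^{-k}\delta_{\mu_k}$, a probability measure of mean one, and let $\langle\cdot\rangle$ average over $(c,\zeta)$. Define $z$ and $g$ by $z=mc+\sqrt q\,\zeta+\chi g$ and $g=-V'(z)$. The system is
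\begin{equation}
\begin{gathered}
 \chi=\int\frac{\mu\,\dd\rho}{\lambda+\hat\chi\mu},\qquad
 q=\int\frac{\hat q\,\mu^2\,\dd\rho}{(\lambda+\hat\chi\mu)^2},\\
 \hat q=\alpha\langle g^2\rangle,\qquad
 \hat\chi=\alpha\Big\langle\frac{V''(z)}{1+\chi V''(z)}\Big\rangle,\qquad
 \Lambda m=\langle cg\rangle .
\end{gathered}
\label{eq:saddle}
\end{equation}
For $\Lambda=0$ these are the infinite-depth hybrid equations.

\begin{theorem}
Fix $1<r<2$ and $\lambda>0$, and let $\ell,P\to\infty$. In (ii)--(iv), assume that $V$ is regular.

(i) \emph{First descent.} If $r\le\sqrt2$ and $P/P_\star\to\tau\in[0,\infty)$, then $\mathcal E\to\Psi(\sqrt\tau)$.

(ii) \emph{Plateau.} If $P/P_\star\to\infty$ and $P/N\to0$, then $\mathcal E\to\Ec$.

(iii) \emph{Proportional regime.} For $\alpha>0$ and $\Lambda=0$, Eqs.~\eqref{eq:saddle} have exactly one solution, and $q>0$. If $P/N\to\alpha$, then in probability
\[
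 \sqrt\kappa\,e\cdot w\to m,\qquad \frac1N\sum_{k\le\ell}\mu_k|\Pi_kw|^2\to q .
\]
Moreover $h\to mc+\sqrt q\,\zeta$ in law, and $\mathcal E\to\mathcal E(\alpha):=\Psi(m/\sqrt q)$.

(iv) \emph{Peak and second descent.} The function $\mathcal E(\alpha)$ is continuous, is strictly larger than $\Ec$, and tends to $\Ec$ both as $\alpha\to0$ and as $\alpha\to\infty$.
\end{theorem}

\subsection{The proportional regime}
\label{sec:prop}

In this subsection $V$ is regular. We first bound the test margin, by a symmetrization argument of the kind used in Ref.~\cite{Mendelson}.

\begin{lemma}
\label{lem:bound}
$\E|w|_M^p\le C_p$ for all $p$, $\ell$ and $P$.
\end{lemma}

\begin{proof}
We have $F(w)\le F(0)$ and $V(z)\ge|V'(0)|z_-$. Hence $|w|\le C\sqrt P$ and $\sum_\nu(a_\nu\cdot w)_-\le CP$. By Lemma~\ref{lem:data}(a), $|w|_M\le C(1+Z)$, where
\[
 Z=\sup_{|u|\le C\sqrt P}\Big|\frac1P\sum_\nu(a_\nu\cdot u)_--\E(a\cdot u)_-\Big| .
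\]
The function $t_-$ is $1$-Lipschitz and vanishes at zero. The symmetrization and contraction inequalities (Lemma~6.3 and Theorem~4.12 of Ref.~\cite{LT}) thus bound $\|Z\|_p$ by four times the $L^p$ norm of $\sup_u|P^{-1}\sum_\nu\sigma_\nu a_\nu\cdot u|$, with independent uniform signs $\sigma_\nu$. This supremum equals $CP^{-1/2}|\sum_\nu\sigma_\nu a_\nu|$, which has bounded moments by the Khintchine--Kahane inequality.
\end{proof}

Now add the fresh sample $a=a_{P+1}$ to the training set. Let $w^+$ minimize $F^+(u)=F(u)+V(a\cdot u)$, and put
\[
 \Delta=w^+-w,\qquad z=a\cdot w^+,\qquad g=-V'(z),\qquad R=\nabla^2F(w)^{-1}.
\]

\begin{lemma}
\label{lem:cavity}
The variables $h,z,g,|\Delta|$ have bounded moments of all orders. If $P=O(N)$, then in probability
\[
 |\Delta-gRa|\to0,\qquad \|\nabla^2F(w^+)^{-1}-R\|\to0,\qquad |w|_3/\sqrt N\to0 .
\]
\end{lemma}

\begin{proof}
Let $d_\nu=V''(a_\nu\cdot w)$, let $\bar d_\nu$ be the average of $V''(a_\nu\cdot u)$ over the segment from $w$ to $w^+$, and set $H=\lambda I+\sum_{\nu\le P}\bar d_\nu a_\nu a_\nu^\top$. Subtracting the two stationarity conditions gives $H\Delta=ga$. Thus $|\Delta|\le|g|/\lambda$, and $z-h=g\,a^\top H^{-1}a$ has the sign of $g$. Since $V'$ is increasing, this implies $|g|\le|V'(h)|\le C(1+|h|)$. The moment bounds follow from Lemmas~\ref{lem:data}(a) and~\ref{lem:bound}.

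Let $\delta$ be the larger of $\max_{\nu\le P}|a_\nu\cdot Ra|$ and $|Ra|_\infty$. It is a maximum of $P+N$ terms $|a\cdot u|$ with $u$ independent of $a$ and $|u|\le1/\lambda$. Therefore $\E\delta^p\le C_p(P+N)\kappa^{p/2}$, which tends to zero for large $p$.

The remainder $y=\Delta-gRa$ satisfies
\[
 Hy=g\sum_{\nu\le P}(d_\nu-\bar d_\nu)(a_\nu\cdot Ra)\,a_\nu ,
\]
and Eq.~\eqref{eq:regular} gives $|d_\nu-\bar d_\nu|\le L\exp(L|\Delta|)\,\bar d_\nu|a_\nu\cdot\Delta|$. By the Cauchy--Schwarz inequality with weights $\bar d_\nu$,
\[
 y^\top Hy\le\delta\,|g|\,L\exp(L|\Delta|)\,(\Delta^\top H\Delta)^{1/2}(y^\top Hy)^{1/2}.
\]
As $\Delta^\top H\Delta\le g^2/\lambda$, $H\succeq\lambda I$ and $g$ is tight, $|y|\to0$ in probability.

Both $\max_{\nu\le P}|a_\nu\cdot\Delta|$ and $|\Delta|_\infty$ are at most $t=|g|\delta+|y|\to0$. By Eq.~\eqref{eq:regular}, $\nabla^2F(w^+)^{-1}$ lies between $\exp(-Lt)R$ and $\exp(Lt)R$, which gives the second limit.

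Finally, $|\Delta|_3^3\le|\Delta|_\infty|\Delta|^2$ and the moment bounds give $\E|\Delta|_3^3\to0$. Reveal the $P+1$ samples one at a time. By exchangeability, each martingale increment of the coordinate $w_i^+$ has $L^3$ norm at most $2\|\Delta_i\|_3$. Burkholder's inequality, summed over $i$, yields
\[
 \E|w^+-\E w^+|_3^3\le CP^{3/2}\,\E|\Delta|_3^3=o(N^{3/2}).
\]
By symmetry $\E w^+$ is a constant vector. Its norm is $O(\sqrt N)$, so $|\E w^+|_3=O(N^{1/3})$. Since $w=w^+-\Delta$, the third limit follows.
\end{proof}

We allow $\alpha=0$ in the next statement, which will also give part of the plateau.

\begin{proposition}
\label{prop:limit}
Suppose that $P/N\to\alpha\in[0,\infty)$ and $\lambda/(P\kappa)\to\Lambda\in[0,\infty)$. Every subsequence has a further subsequence along which
\[
 \Big(\sqrt\kappa\,e\cdot w,\ \frac1N\sum_{k\le\ell}\mu_k|\Pi_kw|^2,\ h\Big)\to(m,\ q,\ mc+\sqrt q\,\zeta)
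\]
in law, where $(m,q)$ belongs to a possibly random solution of Eqs.~\eqref{eq:saddle}, independent of $(c,\zeta)$.
\end{proposition}

\begin{proof}
Define
\[
 m=\sqrt\kappa\,e\cdot w,\quad q_k=\frac{\mu_k}N|\Pi_kw|^2,\quad
 \chi_k=\frac{\mu_k}N\Tr(\Pi_kR),\quad \xi_k=a\cdot\Pi_kw,
\]
and $O=(m,(q_k)_k,(\chi_k)_k)$. For each $K$ the margin splits as
\[
 h=mc_\ell+\sum_{k\le K}\xi_k+\xi_{>K},\qquad \xi_{>K}=a\cdot(A_K-A_\ell)w .
\]
We have $m^2+\sum_kq_k\le|w|_M^2$ and $\chi_k\le2^{-k}\mu_k/\lambda$, so all these variables have bounded moments. Pass to a subsequence along which $(O,c_\ell,(\xi_k)_k,h,z,g)$ converges in law, and keep the same letters for the limit. The moment bounds justify passing to the limit in every expectation below. Note that $c$ is independent of $O$.

\emph{Step 1: the response to one sample.} Lemmas~\ref{lem:data}(b) and~\ref{lem:cavity} give, in probability,
\begin{equation}
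 a\cdot\Pi_kRa=\chi_k+o(1),\qquad a\cdot\Pi_kw^+=\xi_k+\chi_kg+o(1).
 \label{eq:response}
\end{equation}
By Eq.~\eqref{eq:small}, $\E|a\cdot A_K\Delta|\le C\theta^K$. Summing over $k$, we find $z=h+\chi g$ in the limit, with $\chi=\sum_k\chi_k$. Thus $g=G(h)$, for a function $G$ determined by $\chi$, with
\[
 G'(h)=-\frac{V''(z)}{1+\chi V''(z)}\in[-L,0).
\]

\emph{Step 2: the lower levels are Gaussian.} Conditionally on the training set, apply Lemma~\ref{lem:data}(c) to
\[
 u=\sum_{k\le K}t_k\Pi_kw+t\,(A_K-A_\ell)w+t'e/\sqrt\kappa ,
\]
with fixed real coefficients. Here $|u|_3\le C(|w|_3+N^{1/3})=o(\sqrt N)$ by Lemma~\ref{lem:cavity}. Hence in the limit, given $O$, the variables $\xi_1,\dots,\xi_K$ are independent centered Gaussians of variances $q_k$, and are independent of $(c,\xi_{>K})$. Since $\E\sum_kq_k<\infty$, the variables $\xi_{>K}$ converge in $L^2$ to some $\xi_\infty$ as $K\to\infty$.

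\emph{Step 3: the upper levels vanish.} At finite depth, stationarity of $F^+$ reads
\begin{equation}
 \lambda w^+=\sum_{\nu\le P+1}g_\nu a_\nu,\qquad g_\nu=-V'(a_\nu\cdot w^+).
 \label{eq:stat}
\end{equation}
Take the scalar product with $\Pi w^+$, where $\Pi=A_K-A_\ell$. The left side is nonnegative. By exchangeability and Eq.~\eqref{eq:small},
\[
 0\le\E[g\,a\cdot\Pi w^+]=\E[g\,\xi_{>K}]+\E[g\,\Pi a\cdot\Delta]\le\E[g\,\xi_{>K}]+C\theta^K .
\]
This passes to the limit, as does the relation $\E[\xi_{>K}\mid O,c_\ell]=0$ given by Eq.~\eqref{eq:sym}. Together with Step~2, the latter implies $\E[G(h-\xi_{>K})\,\xi_{>K}]=0$. Subtracting and letting $K\to\infty$,
\[
 \E\big[\big(G(h)-G(h-\xi_\infty)\big)\,\xi_\infty\big]\ge0 .
\]
But $G$ is strictly decreasing, so $\xi_\infty=0$. Given $O$, the margin therefore has the law of $mc+\sqrt q\,\zeta$, with $q=\sum_kq_k$. At finite depth $\E\sum_{k>K}q_k=\E\,\xi_{>K}^2$, so $q$ is also the limit of $\sum_{k\le\ell}q_k$.

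\emph{Step 4: the equations.} Define $O^+$ like $O$, from $w^+$ and $R^+=\nabla^2F^+(w^+)^{-1}$. The matrices $R^+$ and $\nabla^2F(w^+)^{-1}$ differ by rank one. Lemma~\ref{lem:cavity} and the Sherman--Morrison formula thus give, in probability,
\[
 O^+-O\to0\ \text{ coordinatewise},\qquad R^+a=\frac{Ra}{1+V''(z)\,a\cdot Ra}+o(1),
\]
and $a\cdot Ra\to\chi$ as in Step~1. Take the scalar product of Eq.~\eqref{eq:stat} with $e$ and with $\Pi_kw^+$, and take the trace of $\Pi_k=\Pi_kR^+\nabla^2F^+(w^+)$:
\begin{gather*}
 \lambda m^+=\sqrt\kappa\sum_\nu g_\nu\,e\cdot a_\nu,\qquad
 \frac{\lambda q_k^+}{\mu_k}=\frac1N\sum_\nu g_\nu\,a_\nu\cdot\Pi_kw^+,\\
 2^{-k}-\frac{\lambda\chi_k^+}{\mu_k}=\frac1N\sum_\nu V''(a_\nu\cdot w^+)\,a_\nu\cdot\Pi_kR^+a_\nu .
\end{gather*}
Multiply by a bounded continuous function of finitely many coordinates of $O^+$ and take expectations. By exchangeability, each sum becomes $P+1$ times its last term, whose limit is given by Eq.~\eqref{eq:response}. As the test function is arbitrary, almost surely
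\[
 \Lambda m=\langle cg\rangle,\qquad
 \frac{\lambda q_k}{\mu_k}=\alpha\,\E[g\,\xi_k\mid O]+\hat q\chi_k,\qquad
 2^{-k}-\frac{\lambda\chi_k}{\mu_k}=\hat\chi\chi_k ,
\]
with $\hat q,\hat\chi$ defined by Eqs.~\eqref{eq:saddle}. Gaussian integration by parts gives $\alpha\,\E[g\,\xi_k\mid O]=-\hat\chi q_k$. Hence
\[
 \chi_k=\frac{2^{-k}\mu_k}{\lambda+\hat\chi\mu_k},\qquad
 q_k=\frac{2^{-k}\hat q\,\mu_k^2}{(\lambda+\hat\chi\mu_k)^2},
\]
and summing over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of (iii)]
Here $P\kappa\sim\alpha r^\ell\to\infty$, so $\Lambda=0$. Proposition~\ref{prop:limit} provides a solution of Eqs.~\eqref{eq:saddle}. Appendix~\ref{app:unique} shows that it is unique and has $q>0$. All subsequential limits therefore coincide. The limiting margin has no atom at zero, so the error converges too.
\end{proof}

\subsection{Finite-depth equations and free energy}
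\label{sec:finite}

Reference~\cite{GKL} also solves Eqs.~\eqref{eq:saddle} with $c_\ell$ in place of $c$, with $\rho$ restricted to $k\le\ell$, and with $\Lambda=\lambda/(P\kappa)$. For regular $V$ and fixed $\alpha>0$, this version is asymptotically exact as well. Indeed, any solution satisfies
\begin{equation}
 \alpha\langle gz\rangle=\alpha\Lambda m^2+\chi\hat q-\hat\chi q\ge0,
 \label{eq:gz}
\end{equation}
so $\langle V(z)\rangle\le V(0)$ by convexity. Since $g^2\le2LV(z)$, $z_-\le CV(z)$ and $\chi\le1/\lambda$, this bounds $\hat q$ and $\langle(mc_\ell+\sqrt q\,\zeta)_-\rangle$. It therefore bounds $m$, by Jensen's inequality and Lemma~\ref{lem:data}(a), and then $q$. It follows that $\hat\chi$ stays away from $0$ and $\infty$. Every limit point thus solves the infinite-depth system, and equals the solution in (iii).

The free energy follows from Eq.~\eqref{eq:stat}, which gives $\E\min F^+=(P+1)\,\E[V(z)+gz/2]$. By Eq.~\eqref{eq:gz}, the mean minimum divided by $N$ tends to $\alpha\langle V(z)\rangle+(\chi\hat q-\hat\chi q)/2$. This is the value of the replica action of Ref.~\cite{GKL} at its saddle point.

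\subsection{The sub-proportional regime}
\label{sec:sub}

Let $z_0>0$ solve $\lambda z_0=-V'(z_0)$, and let
\[
 D(z)=V(z)-V(z_0)-V'(z_0)(z-z_0)\ge0
\]
be the height of $V$ above its tangent at $z_0$. With $v=z_0\sum_\nu a_\nu$, completing the square gives
\[
 F(u)={\rm const}+\frac\lambda2|u-v|^2+\sum_\nu D(a_\nu\cdot u).
\]
The samples are unit vectors, so $a_\nu\cdot v=z_0(1+S_\nu)$ with $S_\nu=\sum_{\nu'\ne\nu}a_\nu\cdot a_{\nu'}$. From $F(w)\le F(v)$ we get
\[
 \frac\lambda2|w-v|^2\le\sum_\nu D(z_0+z_0S_\nu)\le C\sum_\nu S_\nu^2 .
\]
The last step holds on an event $\Omega$, which is the whole space if $V$ is regular and is $\{\max_\nu|S_\nu|\le1\}$ otherwise. Each $S_\nu$ is distributed like $S=\sum_\nu a\cdot a_\nu$ with one term removed, so $\E S_\nu^2\le\E S^2$. Since $\|M\|\le C\kappa$,
\begin{equation}
 \E\big[(h-z_0S)^2;\,\Omega\big]\le C\,P\kappa\;\E S^2 .
 \label{eq:key}
\end{equation}
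For $P\kappa\to0$, this reduces the trained classifier to the signed mean considered in Ref.~\cite{GKL}. That the loss becomes irrelevant for nearly orthogonal samples is familiar from other settings~\cite{Muthukumar,HMX}.

Given $a$, the variable $S$ is a sum of $P$ i.i.d.\ terms of mean $\kappa c_\ell$ and variance $T/N$, where
\[
 T=a^\top\Sigma a=\sum_{k\le\ell}\mu_k|\Pi_ka|^2+\mu_\ell\kappa c_\ell^2 .
\]
Now $|\Pi_ka|^2$ is a sum of $2^{\ell-k}$ squared linear forms, one for each subtree of height $k$. Each square depends only on the edge flips inside its subtree, so they are independent. Their mean is $\mu_k/N$, and their standard deviation is at most $C\mu_k/N$ by Lemma~\ref{lem:data}(a). Using also $\mu_\ell\kappa\le C2^{-\ell}\mu_\ell^2$, we obtain
\begin{equation}
 \E|T-B_\ell|\le C\sum_{k\le\ell}2^{-k}\mu_k^2\,2^{-(\ell-k)/2}.
 \label{eq:T}
\end{equation}
The right side is always $O(B_\ell)$. It is $o(B_\ell)$ for $r\le\sqrt2$, because it tends to zero for $r<\sqrt2$ and stays bounded for $r=\sqrt2$.

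\begin{proof}[Proof of (i)]
Here $P\kappa=O(P_\star\kappa)=O(\ell r^{-\ell})$. Since $T/N\le C\kappa$, Lemma~\ref{lem:data}(a) and Burkholder's inequality give $\|S_\nu\|_p\le C_p(P\kappa+\sqrt{P\kappa})$. A union bound with large $p$ shows that $\Pp(\Omega)\to1$.

Put $\sigma^2=PB_\ell/N$, so that $P\kappa/\sigma=\sqrt{P/P_\star}\to\sqrt\tau$ and $\E S^2=O(\sigma^2)$. Lyapunov's central limit theorem applies conditionally on $a$, uniformly by Lemma~\ref{lem:data}(a), and $T/B_\ell\to1$ by Eq.~\eqref{eq:T}. Thus $S/\sigma\to\sqrt\tau\,c+\zeta$ in law. By Eq.~\eqref{eq:key}, $h/(z_0\sigma)$ has the same limit.
\end{proof}

\begin{proof}[Proof of (ii)]
Passing to subsequences, we may assume that $P\kappa$ converges in $[0,\infty]$. If $P\kappa\to0$, then Eq.~\eqref{eq:T} gives $\E(S/(P\kappa)-c_\ell)^2\le CP_\star/P\to0$, and Eq.~\eqref{eq:key} gives $h/(z_0P\kappa)\to c$ in law.

Otherwise Proposition~\ref{prop:limit} applies with $\alpha=0$. Then $q=0$ and $\Lambda m=\langle c\,G(mc)\rangle$. The right side decreases in $m$ and equals $G(0)>0$ at $m=0$. Hence $h\to mc$ with $m>0$. In both cases $\mathcal E\to\Ec$, since $c$ has no atom at zero.
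\end{proof}

\subsection{The double descent}
\label{sec:peak}

\begin{proof}[Proof of (iv)]
The ratio $m/\sqrt q$ is finite, so $\mathcal E(\alpha)>\Ec$ by Lemma~\ref{lem:census}.

Let $\alpha_n\to\alpha\in[0,\infty)$. By (iii), and since $P_\star=o(N)$, we can choose increasing depths $\ell_n$ such that $P=\lceil\alpha_nN\rceil$ satisfies $P\ge nP_\star$ and $|\mathcal E-\mathcal E(\alpha_n)|\le1/n$. Applying (iii) or (ii) along this sequence gives continuity and the limit at $\alpha=0$.

Finally, let $\alpha\to\infty$. Lemma~\ref{lem:bound} bounds $m^2+q$ uniformly in $\alpha$. Since $\chi\le1/\lambda$ and $|g|\le|V'(mc+\sqrt q\,\zeta)|$, both $g$ and $z$ are bounded in $L^2$. Hence $\hat q\le C\alpha$ and $\hat\chi\ge\alpha/C$, so that $\chi\le1/\hat\chi\to0$ and $q\le\hat q/\hat\chi^2\to0$. Every limit point of $m$ solves $\E[c\,V'(mc)]=0$. It is positive, because the left side increases in $m$ and is negative at zero. Therefore $m/\sqrt q\to\infty$.
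\end{proof}

For $1<r<\sqrt2$, the error thus falls strictly from $1/2$ to $\Ec$ on the scale $N^\omega$ and stays there while $P\ll N$. It rises to a maximum at $P\asymp N$ and then returns to $\Ec$. This is the scale-separated double descent.

\section{Discussion}
\label{sec:disc}

Step~3 explains why the hybrid model is exact. The upper transverse modes have large variances but carry a vanishing share of the norm of a sample, so the classifier cannot use them to fit samples individually. They have mean zero given the census, so they only add noise to the margin, and a convex loss suppresses them. What remains comes from small independent blocks and is Gaussian.

The theorem includes the marginal case $r=\sqrt2$, left open in Ref.~\cite{GKL}, and the plateau for $r>\sqrt2$. It also shows that at infinite depth the peak exists for every $\lambda>0$.

Two limitations should be stated. First, Ref.~\cite{GKL} writes its equations for a general convex loss without specifying regularity, and solves them for the logistic loss. Part (i) holds for all convex $C^2$ losses decreasing at zero, but we prove (ii)--(iv) only under Eq.~\eqref{eq:regular}, which excludes for instance the hinge and exponential losses. Second, our statements are limits. We prove no convergence rate, and the accuracy of the finite-depth equations on small trees remains a numerical observation of Ref.~\cite{GKL}.

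\appendix

\section{Monotonicity of the noisy census error}
\label{app:census}

We prove Lemma~\ref{lem:census}. Splitting the tree at the root shows that $2\theta c$ has the law of $X_1+X_2$, where the $X_i$ are independent copies of $c$ multiplied by independent edge signs. Suppose that $c$ has atoms, and let the heaviest have mass $p$ and position $t$. The atoms of $X_2$ have mass at most $p$. The identity $p=\E\,\Pp(X_2=2\theta t-X_1\mid X_1)$ then confines $2\theta t-X_1$ to the finite set of atoms of $X_2$ of mass $p$. So $c$ is bounded. As the edge signs can align the two terms, $2\theta\|c\|_\infty=2\|c\|_\infty$. This forces $c=0$, contradicting $\E c=1$.

Next we show that a positive value of the census is at least as likely as its opposite. Mossel and Steel~\cite{MoSt} proved the analogous fact for Yule trees. The sums $C_j$ of the spins of generation $j$ form a Markov chain, whose kernels satisfy $Q_j(-n,-n')=Q_j(n,n')$. Hence $o_j(n)=\Pp(C_j=n)-\Pp(C_j=-n)$ obeys
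\[
 o_{j+1}(n')=\sum_{n>0}o_j(n)\,\big[Q_j(n,n')-Q_j(n,-n')\big].
\]
Given $C_j=n>0$, pair each negative parent with a positive one. Then $C_{j+1}=U+Y$, where $U$ sums the children of the paired parents and $Y$ the $2n$ others. The law $f$ of $U$ on $2\mathbb Z$ is symmetric. It is log-concave, being a convolution of two-point laws, so $f(s)$ decreases with $|s|$. The binomial variable $Y$ is independent of $U$, and $\Pp(Y=s)\ge\Pp(Y=-s)$ for $s>0$. For $n'>0$, the bracket above therefore equals
\[
 \sum_{s>0}\big[\Pp(Y=s)-\Pp(Y=-s)\big]\big[f(n'-s)-f(n'+s)\big]\ge0 .
\]
By induction from $C_0=1$, we have $o_j\ge0$ on the positive integers. In the limit, $o(\dd s)=\Pp(c\in\dd s)-\Pp(-c\in\dd s)$ is a nonnegative measure on $(0,\infty)$, and it is nonzero because $\E c=1$. The lemma now follows from
\[
 \Psi(t)=\Ec+\int_0^\infty\Phi(-ts)\,o(\dd s).
\]

\section{Uniqueness of the saddle point}
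\label{app:unique}

Systems like Eqs.~\eqref{eq:saddle} are known to express optimality in a convex problem on a Hilbert space~\cite{BK}; see also Theorem~1 of Ref.~\cite{ZLTL}. We only need the associated monotonicity inequality, which can be checked directly.

Let $V$ be regular, $\alpha>0$ and $\Lambda=0$. Every solution has $\hat q>0$, and hence $q>0$. Otherwise $q=0$ and $V'(mc)=0$ almost surely, which is impossible because $V'$ is injective, $V'(0)\ne0$ and $c$ is not constant. Put
\[
 s=\sqrt q,\qquad \hat s=\sqrt{\hat q},\qquad W(\mu)=\frac{\hat s\sqrt\mu}{\lambda+\hat\chi\mu}.
\]
The equations and Gaussian integration by parts give
\[
 \alpha\langle g\zeta\rangle=-\hat\chi s,\qquad \int\sqrt\mu\,W\dd\rho=\chi\hat s,\qquad
 \int\mu W^2\dd\rho=s^2,\qquad \lambda W=\hat s\sqrt\mu-\hat\chi\mu W .
\]
Take two solutions, built on the same $(c,\zeta)$, and write $[f]=f_1-f_2$. For vectors $f_1,f_2$ in a Hilbert space and scalars $t_1,t_2\ge0$, the Cauchy--Schwarz inequality gives $([f],[tf])\ge[\,\|f\|\,]\,[\,t\|f\|\,]$. Using this twice, together with $\langle cg\rangle=0$,
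\begin{align*}
 \lambda\int[W]^2\dd\rho
 &=[\hat s][\chi\hat s]-\int\mu\,[W][\hat\chi W]\,\dd\rho
 \le[\hat s][\chi\hat s]-[s][\hat\chi s]\\
 &\le\alpha\big\langle[g][\chi g]\big\rangle-[s][\hat\chi s]
 =\alpha\big\langle[g][z]\big\rangle\le0 ,
\end{align*}
where the last step is the convexity of $V$. Thus $W_1=W_2$ and, by strict convexity, $z_1=z_2$ and $g_1=g_2$. This identifies in turn $\hat s$, $s$, $\chi$ and $\hat\chi$, and then $m$ through $mc=z-\chi g-s\zeta$.

\end{document}
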